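\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\qed}{\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\qed\vspace{0.125in}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sensing with Doubled Columns: Random Schedules and Sequential Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For even $N\geq6$, the $2\times N$ matrix with unit columns whose worst three-column submatrix is best conditioned uses $N/2$ equally spaced directions twice each. We study how far the advantage of this doubled design extends. When $N$ is even and $K$ active sensors are drawn at random, $2\leq K\leq N-2$, we prove a parity law: for every nonconstant completely monotone function of the determinant of the information matrix, including the mean-square error, the doubled design has smaller average loss than the uniform design if $K$ is odd, and larger average loss if $K$ is even. For $K=3$ and even $N\geq6$, it uniquely minimizes the $s$-th moment of the mean-square error among all designs once $s$ exceeds an absolute constant. For $K=3$ and sensors installed one at a time, the largest fraction of the optimal worst-case smallest singular value that can be asymptotically maintained is exactly $1/\ln4$, and a doubled sequence attains it.
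\end{abstract}

\section{Introduction}
Suppose that a signal $x\in\mathbb R^M$ is monitored by $N$ sensors, described by the unit columns $a_1,\dots,a_N$ of a matrix $A$. At a given time only a set $T$ of $K$ sensors is active, and we observe
\[
y=A_T^{\top}x+w,
\]
where $A_T$ consists of the active columns and $w$ is noise. The accuracy of the least-squares estimate is governed by the information matrix $G_T=A_TA_T^{\top}$. Noise is amplified by at most $1/\sigma_{\min}(A_T)$, and white noise of unit variance gives the mean-square error $\tr G_T^{-1}$. Throughout this paper $M=2$.

Achanta, Dasgupta and Xu \cite{ADX,AXD} found the matrices with the best worst-case performance for $K=2$ and $K=3$. For $K=2$ the answer is the \emph{uniform design} of $N$ equally spaced directions. For $K=3$ and even $N\geq6$ it is the \emph{doubled design}, in which $N/2$ equally spaced directions are each used twice.

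Two features of their problem could be responsible for this. One is that only the worst subset counts, although in the scheduling application of \cite{ADX} the active set is uniformly random. The other is that $N$ is known before any sensor is placed. We remove each feature in turn.

\begin{itemize}
\item For random $T$, even $N$ and $2\leq K\leq N-2$, the parity of $K$ alone decides which of the two designs is better, simultaneously for a large class of losses (Theorem \ref{thm:parity}). For odd $K$ in this range, the uniform design is not even a local minimizer of the average mean-square error.
\item For $K=3$ and even $N\geq6$, the doubled design is optimal among all designs for every sufficiently high moment of the mean-square error, with a threshold independent of $N$ (Theorem \ref{thm:moments}). For even $N\geq10$, no design is optimal for our whole class of losses (Theorem \ref{thm:nouniversal}).
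\item For $K=3$, a single infinite sequence of sensors can asymptotically keep the fraction $1/\ln4\approx0.721$ of the optimal worst-case $\sigma_{\min}$, and no larger fraction (Theorem \ref{thm:nested}).
\end{itemize}

The average error of a frame under erasures was studied by Goyal, Kova\v{c}evi\'c and Kelner \cite{GKK}, who proved that tight frames are optimal for one erasure. Worst-case conditioning under many erasures is treated in \cite{FM}. For $K=2$ our average is a pair energy on the circle, and the uniform design minimizes it for all completely monotone losses by the universal optimality theorem of Cohn and Kumar \cite{CK}. For $K\geq3$ it is a many-body energy. Such energies are studied for probability measures in \cite{Bilyk}, whereas our results depend on sampling without replacement. The sign rule behind the parity law is borrowed from the theory of non-colliding particles on a ring \cite{KM,Leggett}.

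For sequential deployment the closest work is that of de Bruijn and Erd\H{o}s \cite{dBE}. Their theorem on the smallest gap of a sequence on the circle gives the fraction $1/\ln4$ for $K=2$. For $K=3$, their bound on sums of two adjacent gaps gives the upper bound $1/(3\ln\frac32)\approx0.822$. We lower this to the exact value. Our matching construction is their sequence with each term repeated.

\section{Derivation of the Average Loss for $M=2$}
Write $a_j=(\cos\theta_j,\sin\theta_j)^{\top}$, with the angles on the circle $\mathbb R/\pi\mathbb Z$. Put $z_j=e^{2\mathrm i\theta_j}$ and $S_T=\sum_{j\in T}z_j$. The eigenvalues of $G_T$ are $(K\pm|S_T|)/2$, so
\begin{equation}\label{eq:det}
\det G_T=\frac{K^2-|S_T|^2}{4}=\sum_{\{i,j\}\subseteq T}\sin^2(\theta_i-\theta_j).
\end{equation}
For fixed $K$, the smallest singular value and the condition number are monotone functions of $\det G_T$, and the mean-square error is $K/\det G_T$. We therefore consider the average loss
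\[
L_f(A)=\binom NK^{-1}\sum_{|T|=K}f(\det G_T).
\]
We call $f$ \emph{admissible} if, for all $x>0$,
\begin{equation}\label{eq:adm}
f(x)=f(1)+\int(e^{-\tau x}-e^{-\tau})\,d\nu(\tau),
\end{equation}
where $\nu$ is a nonzero positive measure on $(0,\infty)$ and the integral converges. The value $f(0)$ is the limit at $0$ and may be infinite. By Bernstein's theorem, every nonconstant completely monotone function is admissible. In particular this covers $x^{-s}$ for $s>0$, which gives the $s$-th moment of the mean-square error up to the factor $K^s$. The function $-\ln x$ is also admissible, with $d\nu=d\tau/\tau$.

Let $\xi$ be a centered Gaussian vector in the plane with covariance $(\tau/2)I$. Then $\mathbb E\,e^{\langle\xi,S_T\rangle}=e^{\tau|S_T|^2/4}$. Writing $\xi$ in polar coordinates $(t,\alpha)$ gives
\begin{equation}\label{eq:gauss}
e^{-\tau\det G_T}=e^{-\tau K^2/4}\,\mathbb E\prod_{j\in T}e^{t\cos(2\theta_j-\alpha)}.
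\end{equation}
Here $t>0$ almost surely, and $\alpha$ is uniform and independent of $t$.

\section{Arbitrary $K$, $N$ is Even}
Let $N=2q$. For $0\leq\phi\leq\pi/N$, let $A_\phi$ be the design with angles
\[
\frac{\pi j}{q}\quad\text{and}\quad\frac{\pi j}{q}+\phi,\qquad 1\leq j\leq q.
\]
Thus $A_0$ is the doubled design and $A_{\pi/N}$ is the uniform design.

\begin{theorem}\label{thm:parity}
Let $N$ be even, $2\leq K\leq N-2$, and let $f$ be admissible. On $[0,\pi/N]$, the function $\phi\mapsto L_f(A_\phi)$ is strictly increasing if $K$ is odd, and strictly decreasing if $K$ is even.
\end{theorem}

\begin{proof}
Fix $t>0$ and put $c_j=\cos(2\pi j/q-\alpha)$. If $\mathcal T_q$ is the Chebyshev polynomial of degree $q$, then
\begin{equation}\label{eq:cheb}
\prod_{j=1}^q(x-c_j)=2^{1-q}\big(\mathcal T_q(x)-\cos q\alpha\big).
\end{equation}
Indeed, for generic $\alpha$ the $c_j$ are $q$ distinct roots of the right side. So the multiset of the $c_j$ depends only on $y=\cos q\alpha$, and we can define
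\[
P_k(y)=\sum_{\substack{I\subseteq\{1,\dots,q\}\\|I|=k}}\ \prod_{j\in I}e^{tc_j}.
\]
Since $q\geq2$, we have $P_0=P_q=1$.

\begin{lemma}\label{lem:sign}
For $1\leq k\leq q-1$, the function $(-1)^{k-1}P_k$ is continuous and strictly increasing on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_q$ be the roots of $\mathcal T_q(x)-(-1)^k$. They are real by (\ref{eq:cheb}). Put $w=2^{1-q}(y-(-1)^k)$, and define a matrix $H$ on a basis $v_1,\dots,v_q$ by
\[
Hv_1=r_1v_1+wv_q,\qquad Hv_j=r_jv_j+v_{j-1}\quad(j\geq2).
\]
Its characteristic polynomial is $\prod_j(x-r_j)-w$, which equals (\ref{eq:cheb}). Hence its eigenvalues are the $c_j$.

Let $H^{[k]}$ act on the $k$-th exterior power by applying $H$ to one factor at a time and summing. The eigenvalues of $H^{[k]}$ are the sums $\sum_{j\in I}c_j$ with $|I|=k$, so
\[
P_k(y)=\tr\exp(tH^{[k]}).
\]
Use the basis $v_{i_1}\wedge\dots\wedge v_{i_k}$, $i_1<\dots<i_k$. The diagonal entries of $H^{[k]}$ do not depend on $y$. Its off-diagonal entries come from two kinds of moves. Replacing an index $j\geq2$ by an unused index $j-1$ preserves the order and gives the entry $1$. Replacing $1$ by an unused index $q$ passes $k-1$ factors and gives the entry
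\[
\gamma=(-1)^{k-1}w=2^{1-q}\big(1+(-1)^{k-1}y\big)\geq0.
\]
After adding a fixed multiple of the identity, all entries are nonnegative. Therefore $P_k$ is a power series in $\gamma$ with nonnegative coefficients.

Because $1\leq k\leq q-1$, some move is possible from every index set, so there is a closed sequence of moves. Moves of the first kind lower the sum of the indices. The closed sequence thus contains a move of the second kind, and the power series is not constant.
\end{proof}

Now sum the product in (\ref{eq:gauss}) over all $T$, according to the number $k$ of active sensors among the angles $\pi j/q$. Averaging over $\alpha$ and putting $\psi=q\alpha$ gives
\begin{equation}\label{eq:corr}
\sum_k\frac1{2\pi}\int_{-\pi}^{\pi}P_k(\cos\psi)\,P_{K-k}(\cos(\psi-N\phi))\,d\psi,
\end{equation}
where $0\leq k,K-k\leq q$.

If $U$ and $V$ are continuous and strictly increasing on $[-1,1]$, then
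\[
\chi\mapsto\int_{-\pi}^{\pi}U(\cos\psi)V(\cos(\psi-\chi))\,d\psi
\]
is strictly decreasing on $[0,\pi]$. To see this, write each of $U(\cos\psi)$ and $V(\cos\psi)$ as a constant plus a mixture of indicators of arcs $[-a,a]$. The mixing measures have full support in $(0,\pi)$. The overlap of two arcs does not increase as their centers move apart. Between any two given distances it strictly decreases if both arcs are sufficiently close to half circles.

By Lemma \ref{lem:sign}, each term of (\ref{eq:corr}) with $1\leq k,K-k\leq q-1$ is therefore a strictly decreasing function of $\phi$ multiplied by
\[
(-1)^{k-1}(-1)^{K-k-1}=(-1)^K.
\]
There is such a term because $2\leq K\leq N-2$, and the other terms are constant. Integrating over $t$ in (\ref{eq:gauss}) and then over $\tau$ in (\ref{eq:adm}) proves the theorem.
\end{proof}

For example, when $N=6$ and $K=3$, the average mean-square error is $260/150$ for the doubled design and $263/150$ for the uniform design.

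\section{$K=3$, $N$ is Even}
Theorem \ref{thm:parity} compares the members of one family. For three active sensors we now compare with all designs.

\begin{theorem}\label{thm:moments}
There is an absolute constant $s_0$ with the following property. Let $K=3$, let $N\geq6$ be even, and let $f(x)=x^{-s}$ with $s\geq s_0$. Then the doubled design is the unique minimizer of $L_f$, up to rotation and the order and signs of the columns.
\end{theorem}

\begin{proof}
Put $q=N/2$, $h=\pi/q\leq\pi/3$ and $\beta=2h\cot h\in[1.2,2]$. For a triple $T$ define
\[
D_T=\frac{\det G_T}{2\sin^2h},\qquad F_T=D_T^{-s}.
\]
We minimize $E=\sum_TF_T$, which we may assume finite. In the doubled design, $4q$ triples consist of a repeated direction and a neighboring direction, and they have $F_T=1$. Write its energy as $4q+E_1$. All constants below are independent of $N$ and $s$.

\emph{(Adjacent triples)}\\
Arrange the angles of an arbitrary design cyclically, with gaps $u_1,\dots,u_N$. The $i$-th adjacent triple has gaps $u_i,u_{i+1}$; denote its term in $E$ by $F_i$. Set
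\[
e_i=\frac sh(u_i+u_{i+1}-h),\qquad\mu_i=\frac sh\min(u_i,u_{i+1}).
\]
Then $\sum_ie_i=0$. With $u=u_i+u_{i+1}$, formula (\ref{eq:det}) gives the determinant
\[
2\sin^2u-2\sin u_i\sin u_{i+1}\cos u.
\]
If $u\leq5h/4$, then $u\leq5\pi/12$, and this is at most $2\sin^2u\,(1-c\mu_i/s)$ for a constant $c>0$. Concavity of $\ln\sin$ then gives
\[F_i\geq\exp(c\mu_i-\beta e_i).
\]
If $u>5h/4$, then $e_i>s/4$.

For $\mu\geq0$, the function $\exp(c\mu-\beta e)+2\beta e-|e|$ is bounded below and tends to infinity with $\max(|e|,\mu)$, uniformly in $\beta\in[1.2,2]$. So there are constants $C_0\geq0$ and $R\geq1$ such that, for $s\geq4R$,
\begin{equation}\label{eq:bad}
F_i+2\beta e_i-|e_i|\geq
\begin{cases}
-C_0&\text{always},\\
2C_0+7&\text{if }\max(|e_i|,\mu_i)>R.
\end{cases}
\end{equation}
Call the adjacent triple \emph{bad} if $\max(|e_i|,\mu_i)>R$, and \emph{good} otherwise. Let $B$ be the number of bad triples, and put $B^*=\sum_{i\text{ bad}}(1+|e_i|)$.

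A good triple has a short gap, at most $h/4$, and a long gap, at least $h/2$. A long gap is a \emph{link} if both adjacent triples containing it are good. We say that these two triples belong to the link. A good triple belonging to no link is next to a bad one, so there are at most $2B$ of them. The number of links is thus between $q-3B/2$ and $q$.

\emph{(Triples around a link)}\\
A link lies between two short gaps. Call the two endpoints of such a short gap a \emph{pair}. Write the widths of the two pairs as $\epsilon h/s$ and $\epsilon'h/s$, and the distance between their midpoints as $h(1+d/s)$. Then $2d$ is the sum of $e_i$ over the two triples belonging to the link, and $|d|,\epsilon,\epsilon'\leq R$. From $\sum_ie_i=0$ we get
\begin{equation}\label{eq:sumd}
\Big|\sum_{\text{links}}d\,\Big|\leq2RB^*.
\end{equation}

Let $\Phi(d,\epsilon,\epsilon')$ be the sum of $F_T$ over the four triples formed from the two pairs. Regard it as a function on $[-R,R]^3$, where a negative width exchanges the points of a pair. It is even in $\epsilon$ and in $\epsilon'$. At the origin its value is $4$ and its gradient is $(-4\beta,0,0)$.

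Each $\ln D_T$ is a smooth function of $(d,\epsilon,\epsilon')/s$ near the origin and of $h\in[0,\pi/3]$, including $h=0$. By Taylor expansion, $\Phi$ differs from
\[
\sum_{\pm}e^{-\beta(d\pm\epsilon/2)}+\sum_{\pm}e^{-\beta(d\pm\epsilon'/2)}
\]
by $O(1/s)$ in the $C^2$ norm on the cube. The four linear forms in the exponents span a three-dimensional space, so the Hessian of this function is uniformly positive definite on the cube. Hence there is a constant $c_1>0$ such that, for large $s$,
\begin{equation}\label{eq:link}
\Phi+4\beta d\geq4+c_1(d^2+\epsilon^2+\epsilon'^2).
\end{equation}

Put $\Gamma=\sum_{\text{links}}(d^2+\epsilon^2+\epsilon'^2)$. Let $E_{\rm near}$ be the sum of $\Phi$ over all links and of $F_i$ over the adjacent triples belonging to no link. Add $2\beta\sum_ie_i=0$ and apply (\ref{eq:bad}) and (\ref{eq:link}). This gives
\begin{align}
E_{\rm near}&\geq4q-6B+c_1\Gamma+7B+\sum_{i\text{ bad}}|e_i|\nonumber\\
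&=4q+c_1\Gamma+B^*.\label{eq:near}
\end{align}

\emph{(The remaining triples)}\\
In the doubled design, a triple counted in $E_1$ cuts the circle into arcs $jh$, $(m-j)h$ and $(q-m)h$, where the last is a longest arc and $2\leq m\leq2q/3$. Give each choice of a longest arc weight $1/n$ when there are $n$ choices. Such a triple satisfies
\begin{equation}\label{eq:Dm}
D_T\geq D_m:=\max(3/2,\ m^2/20).
\end{equation}
Indeed, if all three arcs are positive, then each squared sine in (\ref{eq:det}) is at least $\sin^2h$. Otherwise $2\leq m\leq q/2$ and $D_T\geq4\cos^2h\geq2$. For the second bound, the second longest arc lies in $[mh/2,\pi/2]$, so its sine is at least $mh/\pi$.

In the given design, an \emph{$m$-chain} is a sequence of $m$ links in which successive links share a pair. It has parameters $d_1,\dots,d_m$ and $\epsilon_0,\dots,\epsilon_m$. Setting them to zero turns it into a piece of the doubled design. Let $\Psi_m$ be the sum of $F_T$, with the weights above, over the triples in the chain that meet both end pairs and whose outer arc is a longest one at zero parameters. Then
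\[
E_1=q\sum_{2\leq m\leq2q/3}\Psi_m(0).
\]

If $B=0$, the links form a cycle and we use all these chains. Every triple outside $E_{\rm near}$ then receives total weight $1$.

If $B>0$, the links form at most $3B$ paths, and we use only chains with $2\leq m\leq q/2$. Different paths share at most two points, and a triple within a path determines its end pairs. So no triple is used twice or has already appeared in some $\Phi$. None is an adjacent triple, because its outer arc and one of its inner arcs contain further points.

In both cases, for each $m$ we use $q-O(mB)$ chains. Also, for each $k\leq m$, all but $O(mB)$ links occur as the $k$-th link of a used $m$-chain.

On the parameter cube $[-R,R]^{2m+1}$, differences of angles in a chain are $O(mh)$. They are affine in the parameters, with coefficients $O(h/s)$. Thus the first and second partial derivatives of $D_T$ are $O(m/s)$ and $O(1/s^2)$. By (\ref{eq:Dm}), $D_T$ varies on the cube by a factor $1+O(1/s)$. It follows that $F_T$ and its first and second partial derivatives are $O(D_m^{-s})$.

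The function $\Psi_m$ has $O(m)$ terms and is even in every $\epsilon_k$. Taylor's theorem gives
\begin{align*}
\Psi_m={}&\Psi_m(0)+\sum_{k=1}^mg_{m,k}d_k\\
&+O\Big(m^2D_m^{-s}\Big(\sum_kd_k^2+\sum_k\epsilon_k^2\Big)\Big),
\end{align*}
where $\Psi_m(0)$ and $g_{m,k}$ are $O(mD_m^{-s})$ and do not depend on the chain. By (\ref{eq:sumd}), the sum of $d_k$ over the used $m$-chains is $O(mB^*)$. Each link lies in at most $m$ of them. Summing over chains and over $m$, we obtain
\begin{equation}\label{eq:far}
E-E_{\rm near}\geq E_1-C(\Gamma+B^*)\sum_{m\geq2}m^3D_m^{-s}.
\end{equation}

\emph{(Optimality and uniqueness)}\\
The series in (\ref{eq:far}) does not depend on $N$ and tends to zero as $s\to\infty$. For $s$ above an absolute constant, (\ref{eq:near}) and (\ref{eq:far}) yield
\[
E\geq4q+E_1+\tfrac12(c_1\Gamma+B^*).
\]
So $E\geq4q+E_1$. Equality requires $B=0$ and $\Gamma=0$, which describes the doubled design.
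\end{proof}

Letting $s\to\infty$ recovers the worst-case optimality of the doubled design proved in \cite{ADX}. One might hope that, like the uniform design for $K=2$, it is optimal for every admissible loss. The next example rules this out.

\begin{theorem}\label{thm:nouniversal}
Let $K=3$ and let $N\geq10$ be even. No design minimizes $L_f$ for all completely monotone $f$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:moments}, the only candidate is $A_0$. Put $k=N/2-1$, so that $2^k>N$. Let $A'$ be the union of a uniform design with $k$ columns and one with $k+2$ columns. Consider the power sums $p_l=\sum_jz_j^l$. They vanish for both designs when $0<|l|<k$. Moreover $p_k=0$ for $A_0$, whereas $|p_k|=k$ for $A'$.

Expand $|z_a+z_b+z_c|^{2n}$ into monomials $z_a^{l_1}z_b^{l_2}z_c^{l_3}$, where $l_1+l_2+l_3=0$ and $|l_i|\leq n$. By inclusion and exclusion, the sum of such a monomial over ordered triples of distinct indices is
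\[
p_{l_1}p_{l_2}p_{l_3}-|p_{l_1}|^2-|p_{l_2}|^2-|p_{l_3}|^2+2N.
\]
For $n<k$ the two designs give the same value.

For $n=k$, the product term differs only for the six permutations of $(k,-k,0)$, each of which has coefficient $1$. For each $i$ and each sign, the monomials with $l_i=\pm k$ have total coefficient $2^k$. Passing from $A_0$ to $A'$ therefore changes $\sum_T|S_T|^{2k}$ by $(N-2^k)k^2<0$. By (\ref{eq:det}), $A'$ has the smaller loss for $f(x)=e^{-\tau x}$ when $\tau>0$ is sufficiently small.
\end{proof}

\section{$K=3$, $N$ is Not Known in Advance}
We return to the worst case, and suppose that sensors are installed one at a time and never moved. For a sequence $\theta_1,\theta_2,\dots$, put
\[
\sigma_N=\min_{T\subseteq\{1,\dots,N\},\ |T|=3}\sigma_{\min}(A_T).
\]
Let $\sigma_N^*$ be the largest possible value of $\sigma_N$ when $N$ is known. The worst determinant of the doubled design is $2\sin^2(2\pi/N)$, and $\sigma_{\min}(A_T)^2\sim\frac13\det G_T$ as the determinant tends to zero. Optimality for even $N$ and monotonicity in $N$ give
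\begin{equation}\label{eq:star}
\sigma_N^*\sim\sqrt{\frac23}\;\frac{2\pi}{N}.
\end{equation}

\begin{theorem}\label{thm:nested}
Let $K=3$. Every sequence of angles satisfies
\[
\liminf_{N\to\infty}\frac{\sigma_N}{\sigma_N^*}\leq\frac1{\ln4}.
\]
Equality holds for $\theta_{2k-1}=\theta_{2k}=\pi\log_2(2k-1)\bmod\pi$, $k\geq1$.
\end{theorem}

\begin{proof}
Put $Q(a,b)=\sqrt{a^2+ab+b^2}$ and $\eta(x)=-x\ln x$, with $\eta(0)=0$. We track the entropy of the sums of two adjacent gaps. The following lemma bounds its increase when a sensor is added.

\begin{lemma}\label{lem:entropy}
Let $a,b,c,d,\rho\geq0$, and suppose that $Q(c,a)$, $Q(a,b)$ and $Q(b,d)$ are all at least $\rho$. Then
\begin{align*}
J:={}&\eta(c+a)+\eta(a+b)+\eta(b+d)\\
&-\eta(c+a+b)-\eta(a+b+d)\ \geq\ \rho\ln4.
\end{align*}
\end{lemma}

\begin{proof}
For $w\geq0$, differentiation shows that
\begin{equation}\label{eq:conc}
x\mapsto\eta(x)-\eta(x+w)\ \text{ is nondecreasing and concave.}
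\end{equation}
So $J$ is nondecreasing in $c$ and $d$. Taking $c=d=0$ shows that $J\geq0$. Since $J$ is homogeneous of degree one, we may assume $\rho=1$.

Suppose that $a\geq1$. We have $b+d\geq Q(b,d)\geq1$. Replacing $c$ by $0$ and using (\ref{eq:conc}) twice gives
\[
J\geq\eta(a)+\eta(b+d)-\eta(a+b+d)\geq-\eta(2)=\ln4.
\]
The case $b\geq1$ is symmetric.

Now let $a,b<1$. Decrease $c$ and $d$ until $Q(c,a)=Q(b,d)=1$. Then $c+a=X(a)$ and $b+d=X(b)$, where
\[
X(a)=\tfrac12\big(a+\sqrt{4-3a^2}\big).
\]
This function is concave on $[0,1]$, and $X(b)\geq b$. We have
\begin{align*}
J={}&\big[\eta(X(a))-\eta(X(a)+b)\big]\\
&+\big[\eta(a+b)-\eta(a+X(b))\big]+\eta(X(b)).
\end{align*}
By (\ref{eq:conc}), both brackets are concave in $a$. For fixed $b$ it suffices to check the two ends of the allowed range of $a$. The end $a=1$ was treated above.

At the other end $Q(a,b)=1$, so $c=b$ and $d=a$. With $p=a/(a+b)$ we get $J=(a+b)g(p)$, where
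\[
g(p)=(1+p)\ln(1+p)+(2-p)\ln(2-p).
\]
Also,
\[
1=(a+b)\sqrt{1-p(1-p)}\leq(a+b)\big(1-\tfrac12p(1-p)\big).
\]
It is therefore enough to prove that
\[
r(p):=g(p)+p(1-p)\ln2-\ln4\geq0.
\]
We have $r(0)=r'(0)=r'(\frac12)=0$. On $[0,\frac12]$,
\[
r'''(p)=(2-p)^{-2}-(1+p)^{-2}\leq0.
\]
So $r'$ is concave, and hence nonnegative, on that interval. Thus $r\geq0$ there, and the symmetry $r(1-p)=r(p)$ finishes the proof.
\end{proof}

\emph{(Bound for every sequence)}\\
Let $u_1,\dots,u_N$ be the cyclic gaps of the first $N\geq3$ angles. Define
\[
\rho_N=\min_iQ(u_i,u_{i+1}),\qquad H_N=\sum_i\eta(u_i+u_{i+1}).
\]
The sums $u_i+u_{i+1}$ add up to $2\pi$. Hence $\rho_N\leq2\pi/N$ and, by concavity, $H_N\leq2\pi\ln(N/(2\pi))$.

The next angle splits a gap into parts $a$ and $b$, with neighboring gaps $c$ and $d$. The sums $c+a+b$ and $a+b+d$ are replaced by $c+a$, $a+b$ and $b+d$. Lemma \ref{lem:entropy} gives $H_{N+1}-H_N\geq\rho_{N+1}\ln4$. Consequently
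\[
\sum_{n=4}^N\rho_n\leq\frac{2\pi}{\ln4}\ln N+O(1),
\]
which forces $\liminf N\rho_N\leq2\pi/\ln4$.

By (\ref{eq:det}), the adjacent triple attaining $\rho_N$ has determinant at most $2\rho_N^2$. So $\sigma_N\leq(1+o(1))\sqrt{2/3}\,\rho_N$, and (\ref{eq:star}) gives the bound.

\emph{(Achievability)}\\
Let $n=\lceil N/2\rceil\geq2$. Multiplication by powers of two matches the odd integers $1,3,\dots,2n-1$ with the integers $n,n+1,\dots,2n-1$. The distinct directions in use are therefore $\pi\log_2j\bmod\pi$ for $n\leq j<2n$. Their smallest gap is
\[
\pi\log_2\frac{2n}{2n-1}\geq\frac{\pi}{n\ln4}.
\]
No direction is used more than twice, so in every triple at least two of the three pairs of sensors have different directions. By (\ref{eq:det}),
\[
\sigma_N^2\geq\frac13\min_T\det G_T\geq\frac23\sin^2\frac{\pi}{n\ln4}.
\]
Comparison with (\ref{eq:star}) completes the proof.
\end{proof}

\section{Conclusion and Future Work}
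The advantage of repeated columns is not confined to the worst case. For even $N$, it persists on average for every odd $K$ with $3\leq K\leq N-3$. For $K=3$, doubling is also exactly optimal for high moments of the error when $N\geq6$ is even, and asymptotically optimal for sequential deployment.

We have not computed the threshold $s_0$. In particular, we have not proved that the doubled design minimizes the average mean-square error itself among all designs for $K=3$. Theorem \ref{thm:nouniversal} shows that a proof would have to use more than complete monotonicity. The average loss for odd $N$, and the sequential constant for $K\geq4$, are also left open.

\end{document}
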